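\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Hi}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inl}[1]{\medskip\noindent\textbf{\emph{#1.}}\ }

\title{Minimax online likelihood-ratio estimation\\ under distribution drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ratio of two unknown densities can be learned online with kernels. For a stream of iid pairs, de la Concha, Vayatis and Kalogeratos proved the $L^2$ rate $t^{-\beta/(2\beta+1)}$ at smoothness $\beta\in(\frac12,1]$. We remove the iid hypothesis and determine what its removal costs. If the laws move by at most $\Delta$ per step in total variation, the minimax error at time $t$ is of order
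\[
t^{-\beta/(2\beta+s)}+\Delta^{2\beta/(6\beta+1+s)}
\]
for every $\beta\ge\frac12$ and every capacity exponent $s\in(0,1]$. One estimator attains this rate without knowing $\Delta$, and it is optimal up to a logarithmic factor for every other drift profile. It tests tall errors on short windows of data and flat errors on long ones. The original stochastic gradient algorithm misses the drift term by a power of $\Delta$, whatever its step-size schedule.
\end{abstract}

\section{Introduction}

Sequential tests, change-point detectors and importance weights are all built from likelihood-ratios. When the two densities are unknown, likelihood-ratio estimation (LRE) fits their ratio directly from samples, through the variational form of a divergence \cite{NWJ,Yamada}.

De la Concha, Vayatis and Kalogeratos \cite{OLRE} brought this approach to data streams. Their algorithm, OLRE, runs regularized stochastic gradient descent on the Pearson risk in a reproducing kernel Hilbert space (RKHS). Their main theorem concerns iid pairs, a mixture parameter $\alpha>0$ and smoothness $\frac12\le\beta\le1$. It bounds the $L^2$ error by $O(\alpha^{-1}t^{-\beta/(2\beta+1)}\log^2(2/\delta))$ with probability $1-\delta$, with a further factor $\sqrt{\log t}$ at $\beta=\frac12$.

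A stream is often monitored because its law may change, and then that theorem does not apply. The usual remedy is to forget old data at a well-chosen speed. We show that OLRE is suboptimal at every speed of forgetting, and we construct an optimal estimator whose memory depends on the height of the error it is looking for.

\inl{Contribution}
We allow the law of an observation of age $u$ to depend on the past and to lie at total variation distance $\eps(u)$ from the target law. The profile $\eps$ is unknown, and only the target ratio has to be smooth.
\begin{itemize}
\item We bound the error in $L^2$ and in the RKHS for every profile (Theorems~\ref{thm:L2} and~\ref{thm:H}). The case $\eps=0$ recovers both rates of \cite{OLRE}. It also covers all $\beta\ge\frac12$ and $\alpha=0$, has no factor $1/\alpha$ or $\sqrt{\log t}$, and is faster when the kernel has small capacity.
\item The bounds are minimax up to a logarithmic factor for every profile, and up to a constant for $\eps(u)=\Delta u^\gamma$ with $\gamma\ne\frac12$ (Theorem~\ref{thm:lower}). There is a phase transition at $\gamma=\frac12$: below it, the cost of drift does not depend on the capacity.
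\item For every $\gamma>0$, no deterministic tuning of OLRE reaches this rate (Proposition~\ref{prop:olre}).
\end{itemize}
These gains have a price. Our estimator takes the confidence level and a bound on the size of the ratio as inputs, and we have no efficient implementation of it. A single-window variant needs only convex quadratic constraints. It is optimal for iid data, abrupt changes and outliers, but slower under gradual drift (Proposition~\ref{prop:single}).

\section{Problem statement and background}

\subsection{Likelihood-ratio estimation}

\inl{Relative likelihood-ratio}
Let $P,Q$ be probability measures on a Borel set $\X\subset\R^d$, and let $0\le\alpha<1$. Following \cite{Yamada}, set
\[
\mu=(1-\alpha)P+\alpha Q,\qquad r=\frac{dQ}{d\mu}.
\]
If $\alpha=0$ we suppose $Q\ll P$, and $r$ is the ordinary ratio. We write $\nu(f)=\int f\,d\nu$, and $\norm{\cdot}_2$ is the norm of $L^2(\mu)$.

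\inl{The online setting with drift}
A pair $(x_j,x'_j)$ arrives at each time $j$. Let $P_j$ and $Q_j$ be the conditional laws of $x_j$ and $x'_j$ given all earlier pairs. At time $t$ we want an estimate $f_t$ of the ratio $r$ of a non-random target $(P,Q)$, which may change with $t$. For independent pairs, the natural target is $(P_t,Q_t)$.

\subsection{Kernels and windows}

Let $K$ be a continuous positive semi-definite kernel on $\X$ with RKHS $\Hi$, and write $K_x=K(x,\cdot)$. At time $t$, the \emph{window of length $u$} consists of the last $u$ pairs. Its two empirical measures are $\hat P_u$ and $\hat Q_u$. We put
\[
\hat\mu_u=(1-\alpha)\hat P_u+\alpha\hat Q_u,\qquad
\hat\Sigma_u=\int K_x\otimes K_x\,d\hat\mu_u(x).
\]

\section{Online LRE by multi-window testing}

\subsection{LRE via the Pearson moment equations}

The Pearson risk $\frac12\mu(f^2)-Q(f)$ equals $\frac12\norm{f-r}_2^2$ up to a constant. Its derivative in a direction $\varphi$ is
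\begin{equation}\label{eq:moment}
\mu(f\varphi)-Q(\varphi)=\mu\big((f-r)\varphi\big).
\end{equation}
A candidate $f$ can therefore be rejected when an empirical version of \eqref{eq:moment} is large.

The following heuristic guides the choice of $\varphi$ and of the window. At resolution $\lambda$, a bounded kernel has about $m$ degrees of freedom, at most, on a set of mass $m\lambda$. An error of $L^2$ size $e$ spread over such a set can be detected from about $m/e^2$ observations. It can also be imitated by a drift of $e\sqrt{m\lambda}$ in total variation. Tall, narrow errors are thus easy to imitate and easy to detect, so they should be tested on recent data. Flat, broad errors need a long window and can tolerate one.

Accordingly, we cut each test function into bounded layers by height and give each layer its own window. Several ingredients are borrowed. Bounded tests are classical in robust estimation \cite{Huber,BBS}. Gaussian smoothing as a route to PAC-Bayesian bounds follows Catoni and Giulini \cite{CG}. Adaptation by intersecting confidence sets is due to Lepski \cite{Lepski} and to Goldenshluger and Nemirovski \cite{GN}.

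\subsection{The online estimator}\label{sec:alg}

The inputs are $\alpha$, $K$, a confidence level $\delta\in(0,1)$, and the parameters $\beta,R,s,D$ of Assumptions~\ref{ass:source} and~\ref{ass:cap} below. The choice $s=D=1$ is always valid. Put $L=\log(e/\delta)$. We use two constants that depend only on $\beta$ and $s$: a large $c_0$ and a small $c_2$. Both are fixed in Appendix~\ref{app:tech}.

Fix an odd $C^2$ function $\omega$ that is non-negative on $[0,\infty)$, equals $1$ on $[2,5]$, and vanishes on $[0,1]\cup[6,\infty)$. Let $Z$ be a standard normal variable.

At \emph{level} $k\ge1$, set $\lambda=2^{-k}$ and $J=\lceil\log_4(D\lambda^{-s})\rceil$. For each \emph{layer} $i=0,\dots,J$ define
\begin{gather}
h_i=\frac{2^{-i}}{\sqrt\lambda},\qquad
\tau_i=\frac1{4\sqrt{J-i+1}},\qquad
\psi_i(y)=h_i\,\E\,\omega\Big(\frac y{h_i}+\tau_iZ\Big),\notag\\
w_i=\big(1+\min\{i,J-i\}\big)^{-2},\qquad
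u_i=\Big\lceil c_0L\,4^i(J-i+1)\,w_i^{-2}\lambda^{-2\beta}\Big\rceil.\label{eq:windows}
\end{gather}
The function $\psi_i$ picks out values of size about $h_i$, and $u_i$ is its window. We suppress the dependence of these quantities on $k$. The test statistic is
\begin{equation}\label{eq:stat}
S_k(f,g)=\sum_{i=0}^J\Big[\hat\mu_{u_i}\big(f\,\psi_i(g)\big)-\hat Q_{u_i}\big(\psi_i(g)\big)\Big].
\end{equation}
With $A_k=\hat\Sigma_{u_0}+\lambda I$, the test directions and the accepted candidates are
\begin{align*}
\cB_k&=\big\{g\in\Hi:\ \langle g,A_kg\rangle_\Hi\le\tfrac12\big\},\\
\cC_k&=\Big\{f\in\Hi:\ \norm{A_k^{1/2-\beta}f}_\Hi\le2R,\ \ \sup_{g\in\cB_k}S_k(f,g)\le c_2R\lambda^\beta\Big\}.
\end{align*}

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1: multi-window online LRE.} At each time $t$:
\begin{enumerate}
\item Receive $(x_t,x'_t)$ and set $\cC=\cC_0=\{f:\norm f_\Hi\le R\}$.
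\item For $k=1,2,\dots$: stop if $\max_iu_i>t$ or $\cC\cap\cC_k=\emptyset$. Otherwise replace $\cC$ by $\cC\cap\cC_k$.
\item Output the element $f_t$ of $\cC$ with the least $\Hi$-norm.
\end{enumerate}}}
\end{center}

The sets $\cC_k$ are closed and convex. Projection onto the span of the observed kernel sections preserves sample values and does not increase any of the norms above. Hence $f_t$ is a kernel expansion, and each step needs $O(t)$ new kernel evaluations, as in \cite{OLRE}. The costly operation is the non-concave maximization over $g$.

\inl{Single-window variant}
Use only $u=u_J$, with $A_k=\hat\Sigma_u+\lambda I$ and $S_k(f,g)=\hat\mu_u(fg)-\hat Q_u(g)$. The supremum over $\cB_k$ then equals
$2^{-1/2}\norm{A_k^{-1/2}(\hat\Sigma_uf-\int K_x\,d\hat Q_u)}_\Hi$.
A step reduces to $O(\log t)$ convex quadratically constrained programs in $2t$ variables.

\section{Theoretical guarantees}

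The iid problem is well understood. The analysis in \cite{OLRE} builds on that of Tarr\`es and Yao \cite{TY} for regression. Offline, Zellinger, Kindermann and Pereverzyev \cite{ZKP} and Nguyen, Zellinger and Pereverzyev \cite{NZP} give rates that account for the capacity of the kernel. Liu, Fan, Shi and Guo \cite{LFSG} obtain $t^{-\beta/(2\beta+1)}$ for spectral estimators of the relative ratio, for all $\beta\ge\frac12$ and with a constant free of $\alpha$. The exponent $\beta/(2\beta+s)$ is the classical one of kernel regression \cite{CDV}, and we claim no novelty for it. Our subject is the additional error caused by drift.

Drift in total variation was studied by Bartlett \cite{Bartlett} and by Barve and Long \cite{BL}. For bounded losses with Rademacher complexity $O(u^{-1/2})$, one well-chosen window gives excess risk $O(\Delta^{1/3})$ \cite{MM}, even when $\Delta$ is unknown \cite{MUa}. For the Pearson risk on an RKHS ball, this is an $L^2$ error of $\Delta^{1/6}$. We show that the minimax error in that case is $\Delta^{1/5}$.

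Three other works are close to ours. Mazzetto and Upfal \cite{MUb} find minimax rates for drifting densities, where one window suffices. Zhang, Zhang, Zhao and Sugiyama \cite{ZZZS} track density ratios in a parametric model. Chaudhuri, Li and Courtade \cite{CLC} study finite-dimensional estimation with known, unequal corruption rates. We know of no earlier minimax result for drifting likelihood-ratios in an RKHS.

\subsection{Convergence guarantees}

\inl{Covariance operator}
Let $\Sigma=\int K_x\otimes K_x\,d\mu$ on $\Hi$, and let $\mathcal L_K$ be the integral operator of $K$ on $L^2(\mu)$. Write
\[
\Sigma_\lambda=\Sigma+\lambda I,\qquad
\cN(\lambda)=\tr(\Sigma\Sigma_\lambda^{-1}),\qquad
\norm g_{(\lambda)}^2=\langle g,\Sigma_\lambda g\rangle_\Hi=\norm g_2^2+\lambda\norm g_\Hi^2.
\]

\inl{Main convergence results}
Fix a time $t$ and a target $(P,Q)$.

\begin{assumption}\label{ass:drift}
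There is a non-random, non-decreasing function $\eps$ on the positive integers such that, almost surely, $\TV(P_{t-u+1},P)\le\eps(u)$ and $\TV(Q_{t-u+1},Q)\le\eps(u)$ for $1\le u\le t$.
\end{assumption}
An iid stream has $\eps=0$. Independent pairs whose laws move by at most $\Delta$ per step have $\eps(u)=\Delta u$. The two members of a pair may depend on each other.

\begin{assumption}\label{ass:kernel}
$K(x,x)\le1$ for all $x\in\X$.
\end{assumption}
Every bounded kernel can be rescaled in this way.

\begin{assumption}\label{ass:source}
$r=\mathcal L_K^\beta g_0$ for some $\beta\ge\frac12$ and $\norm{g_0}_2\le R$.
\end{assumption}
This is the smoothness hypothesis of \cite{OLRE}, without an upper limit on $\beta$. We identify $r$ with its version of least norm in $\Hi$. That version is $\Sigma^{\beta-1/2}v_0$ with $\norm{v_0}_\Hi\le R$. So $|r|\le\norm r_\Hi\le R$ everywhere, and $R\ge\mu(r)=1$.

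\begin{assumption}\label{ass:cap}
$\cN(\lambda)\le D\lambda^{-s}$ for all $\lambda>0$, where $0<s\le1$ and $D\ge1$.
\end{assumption}
For $s=D=1$ this follows from Assumption~\ref{ass:kernel}. We do not need $\mu$ to have full support.

Call level $k$ \emph{admissible} if its windows \eqref{eq:windows} satisfy
\begin{equation}\label{eq:adm}
\max_iu_i\le t\qquad\text{and}\qquad\sum_{i=0}^J2^{-i}\eps(u_i)\le\frac{\lambda^{\beta+1/2}}{c_0}.
\end{equation}
Let $k_*$ be the first level that is not admissible, and set $\lambda_*=2^{-k_*}$. For power profiles $\eps(u)=\Delta u^\gamma$, with $\gamma\ge0$ and $0\le\Delta\le1$, we use the notation
\[
\kappa=\beta+\tfrac12+2\beta\gamma+s\big(\gamma-\tfrac12\big)_+,\qquad
\Lambda=\begin{cases}
\log^\gamma(e/\Delta),&\gamma<\frac12,\\
\log^{7/2}(e/\Delta),&\gamma=\frac12,\\
1,&\gamma>\frac12,
\end{cases}
\]
with $\Delta\Lambda=0$ when $\Delta=0$.

\begin{theorem}[Convergence in $L^2$]\label{thm:L2}
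Under Assumptions~\ref{ass:drift}--\ref{ass:cap}, the output of Algorithm~1 satisfies, with probability at least $1-\delta$,
\[
\norm{f_t-r}_2\le6R\,(4\lambda_*)^\beta.
\]
If $\eps(u)=\Delta u^\gamma$, then for a constant $C$ depending only on $\beta,s,D,\gamma$,
\begin{equation}\label{eq:rate}
\lambda_*^\beta\le C\Big[(L/t)^{\frac\beta{2\beta+s}}+(L^\gamma\Delta\Lambda)^{\frac\beta\kappa}\Big].
\end{equation}
\end{theorem}

Taking $\Delta=0$ and $s=D=1$ gives $CR(L/t)^{\beta/(2\beta+1)}$ under the hypotheses of \cite[Theorem~1]{OLRE}. Taking $\gamma=1$ gives the rate in the abstract.

\begin{theorem}[Convergence in $\Hi$]\label{thm:H}
On the same event, $\norm{f_t-r}_\Hi\le6\cdot4^\beta R\,\lambda_*^{\beta-1/2}$.
\end{theorem}

For $\eps=0$ and $s=1$ this is the rate $t^{-(2\beta-1)/(4\beta+2)}$ of \cite[Theorem~2]{OLRE}, without the restriction $\beta\le\frac32$.

\begin{proposition}[Single window]\label{prop:single}
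Theorems~\ref{thm:L2} and~\ref{thm:H} hold for the single-window variant if \eqref{eq:adm} is replaced by $u_J\le t$ and $\eps(u_J)\le\lambda^{\beta+1/2}/c_0$. In \eqref{eq:rate}, $\Lambda$ is then replaced by $1$, and $\kappa$ by
\[
\kappa'=\beta+\tfrac12+\gamma(2\beta+s)=\kappa+s\min\{\gamma,\tfrac12\}.
\]
\end{proposition}

\subsection{Optimality}

In this subsection $R\ge2^{\beta+1}$ and $D\ge2$. The lower bounds are worst-case over kernels. They use independent pairs with target $(P_t,Q_t)$. In these streams the mixture $\mu$ does not move, and every past ratio also satisfies Assumption~\ref{ass:source}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix $t$ and $\eps$, and define $\underline\lambda$ in either of the following ways.
\begin{enumerate}
\item[(a)] For any profile, $\underline\lambda^\beta=c\,\lambda_*^\beta\log^{-5/2}(1/\lambda_*)$, where $c=c(\beta,s,D,\delta)>0$.
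\item[(b)] For $\eps(u)=\Delta u^\gamma$ with $\gamma\ne\frac12$, $\underline\lambda^\beta=c\max\{t^{-\beta/(2\beta+s)},(\Delta\Lambda)^{\beta/\kappa}\}$, where $c=c(\beta,s,\gamma)>0$.
\end{enumerate}
There is a kernel such that, for every estimator $\hat f$ based on the first $t$ pairs, some stream satisfying Assumptions~\ref{ass:drift}--\ref{ass:cap} has
\[
\Prob\Big(\norm{\hat f-r}_2\ge\tfrac{1-\alpha}3\,\underline\lambda^\beta\Big)\ge\tfrac12.
\]
The same holds for the $\Hi$-norm, with $\underline\lambda^{\beta-1/2}$ in place of $\underline\lambda^\beta$.
\end{theorem}

The estimator in this theorem may know $\eps$. For $\gamma>\frac12$ the hardest changes are spread out, and for $\gamma<\frac12$ they are single spikes. This resembles the dense and sparse regimes of Donoho and Johnstone \cite{DJ}.

\begin{proposition}[OLRE is suboptimal under drift]\label{prop:olre}
Let $\eps(u)=\Delta u^\gamma$ with $\gamma>0$ and $0<\Delta\le1$. There is a kernel such that, for every $t$ and all deterministic step sizes and regularization parameters, some stream satisfying Assumptions~\ref{ass:drift}--\ref{ass:cap} has
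\[
\big(\E\norm{f_t^{\rm OLRE}-r}_2^2\big)^{1/2}\ge\frac{1-\alpha}{6\cdot2^\beta}\,\Delta^{\beta/\kappa'}.
\]
\end{proposition}

Algorithm~1 always has $\norm{f_t-r}_2\le2R$. With $\delta=\Delta^2$ and $t$ large, its root mean square error is therefore at most $\Delta^{\beta/\kappa}$, up to constants and logarithms. Since $\kappa<\kappa'$, it beats OLRE by a power of $\Delta$ in the same criterion.

\section{Three scenarios}

We report no numerical experiments. Instead we work out the guarantee in three situations, all handled by the same algorithm.

\inl{Scenario I: an abrupt change}
Suppose the pairs are iid after an unknown time $t_0$ and arbitrary before it. Then $\eps(u)=\mathbf 1\{u>t-t_0\}$. Both variants have error $O(R(L/(t-t_0))^{\beta/(2\beta+s)})$, as if they had been restarted at $t_0$.

\inl{Scenario II: outliers}
Suppose each observation is replaced, with probability $\Delta$, by an arbitrary point that may depend on the past. Then $\gamma=0$, and both variants pay the optimal additional error $\Delta^{2\beta/(2\beta+1)}$.

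\inl{Scenario III: a variation budget}
Here only the total movement of the laws is controlled.

\begin{corollary}\label{cor:budget}
Let Assumption~\ref{ass:kernel} hold. Let the pairs be independent, and let every $(P_t,Q_t)$ satisfy Assumptions~\ref{ass:source} and~\ref{ass:cap}, with mixture $\mu_t$ and ratio $r_t$. Put $V=\sum_{t=2}^T\max\{\TV(P_t,P_{t-1}),\TV(Q_t,Q_{t-1})\}$. Run Algorithm~1 with $L=\log(eT/\delta)$. With probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\norm{f_t-r_t}_{L^2(\mu_t)}^2\le C(\beta,s,D)\,R^2\Big[(L/T)^{\frac{2\beta}{2\beta+s}}+(LV/T)^{\frac{4\beta}{6\beta+1+s}}\Big].
\]
\end{corollary}

\section{Conclusions and further work}

We have replaced the iid hypothesis of online non-parametric LRE by an arbitrary drift profile and identified the resulting minimax rate. It is attained by letting the window depend on the height of the error. Two questions remain open: the exact logarithmic factor at $\gamma=\frac12$, and whether the exponent $\beta/\kappa$ can be reached in polynomial time for a general kernel.

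\appendix

\section{Comparison with OLRE}\label{app:olre}

\inl{A family of hard streams}
Let $0<\lambda\le\frac12$ and $N=\lfloor\lambda^{-s}\rfloor$. Take $N$ cells, each made of two intervals of $\mu$-mass $\lambda/2$. Put any remaining mass on one more interval. All these intervals are compact and disjoint, $\mu$ is uniform on each, and $\X$ is their union. Let $\zeta_n$ equal $+1$ and $-1$ on the two halves of cell $n$, and $0$ elsewhere. Define
\[
K(x,y)=\tfrac12+\tfrac12\sum_{n=1}^N\zeta_n(x)\zeta_n(y).
\]
This kernel is continuous and satisfies Assumption~\ref{ass:kernel}. The constant function has eigenvalue $\frac12$, and each $\zeta_n$ has eigenvalue $\lambda/2$. Since $x/(1+x)\le x^s$, we get $\cN(z)\le(1+N\lambda^s)z^{-s}\le2z^{-s}$.

For $\theta\in\R^N$ with $|\theta|_\infty\le1$, put $\zeta_\theta=\sum_n\theta_n\zeta_n$ and
\[
dP^\theta=(1-\alpha\zeta_\theta)\,d\mu,\qquad dQ^\theta=\big(1+(1-\alpha)\zeta_\theta\big)\,d\mu.
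\]
Their mixture is $\mu$, and their ratio is $r^\theta=1+(1-\alpha)\zeta_\theta$. We have $\norm{\zeta_\theta}_2^2=\lambda|\theta|_2^2$. So Assumption~\ref{ass:source} holds with $R=2^{\beta+1}$ whenever $|\theta|_2\le\lambda^{\beta-1/2}$. Changing $\theta$ to $\theta'$ moves each law by at most $\lambda|\theta-\theta'|_1$ in total variation.

For a set $G$ of $m$ cells, put
\[
\theta^G=\lambda^{\beta-1/2}m^{-1/2}\mathbf 1_G,\qquad
a_u=\Big(1-\frac{\eps(u-1)}{\sqrt m\,\lambda^{\beta+1/2}}\Big)_+,\qquad\eps(0):=0.
\]
In \emph{stream $G$} all observations are independent, and the pair at time $t-u+1$ has parameter $a_u\theta^G$. Its target has parameter $\theta^G$. Assumption~\ref{ass:drift} holds because $\lambda|\theta^G|_1=\sqrt m\lambda^{\beta+1/2}$. Moreover,
\begin{equation}\label{eq:short}
\text{if }U\ge t\text{ or }\eps(U)\ge\sqrt m\,\lambda^{\beta+1/2},\text{ then at most $U$ pairs have a non-zero parameter.}
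\end{equation}
When $\eps(u)=\Delta u$, consecutive laws in this stream differ by at most $\Delta$.

\begin{proof}[Proof of Proposition~\ref{prop:olre}]
With step sizes $\eta_j$ and regularization parameters $\rho_j$, OLRE starts from $f_0=0$ and sets
\[
f_j=(1-\eta_j\rho_j)f_{j-1}-\eta_j\big[(1-\alpha)f_{j-1}(x_j)K_{x_j}+(\alpha f_{j-1}(x'_j)-1)K_{x'_j}\big].
\]
Take $\lambda=\frac12\Delta^{1/\kappa'}$ and $U=\lceil\lambda^{-2\beta-s}\rceil$, so that $\eps(U)\ge\lambda^{\beta+1/2}$. Let $\theta_j$ be the parameter at time $j$, and let $\vartheta_{j,n}$ be the coefficient of $\zeta_n$ in $f_j$. Then $\vartheta_{j,n}=(1-\eta_j\rho_j)\vartheta_{j-1,n}-\frac12\eta_jX_{j,n}$, where
\[
X_{j,n}=(1-\alpha)f_{j-1}(x_j)\zeta_n(x_j)+(\alpha f_{j-1}(x'_j)-1)\zeta_n(x'_j).
\]
By \eqref{eq:moment}, $X_{j,n}=\lambda(\vartheta_{j-1,n}-(1-\alpha)\theta_{j,n})+M_{j,n}$, with martingale differences $M_{j,n}$. Solving the recursion gives
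\[
\vartheta_{t,n}=\sum_{j\le t}b_j\big[(1-\alpha)\theta_{j,n}-M_{j,n}/\lambda\big],
\]
where the deterministic weights $b_j$ depend neither on $n$ nor on the stream.

Suppose first that $\sum_jb_j^2\le1/(4U)$, and use stream $G=\{1\}$. By \eqref{eq:short} and Cauchy--Schwarz, $|\E\vartheta_{t,1}|\le\frac12(1-\alpha)\lambda^{\beta-1/2}$. This is half of the true coefficient, so $\E\norm{f_t-r}_2^2\ge\frac14(1-\alpha)^2\lambda^{2\beta}$.

Otherwise use the stream with $\theta_j=0$ for all $j$. A function supported on a set of mass at most $\frac12$ has variance at least half its second moment. Also $(1-\alpha)^2y^2+(\alpha y-1)^2\ge(1-\alpha)^2$ for all real $y$. Hence $\E M_{j,n}^2\ge\frac12\lambda(1-\alpha)^2$, and
\[
\E\norm{f_t-r}_2^2\ge\lambda\sum_n\E\vartheta_{t,n}^2\ge\frac{(1-\alpha)^2N}{8U}\ge\frac{(1-\alpha)^2\lambda^{2\beta}}{32}.\qedhere
\]
\end{proof}

\inl{Why the radius is an input}
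OLRE is consistent on iid streams without knowing $R$. For $\beta>\frac12$, no estimator with this property can attain \eqref{eq:rate} for all profiles. Indeed, take $\lambda=\Delta$ and an iid stream with parameter $\theta=(1,0,\dots,0)$. Such an estimator converges to $r^\theta$. The same stream satisfies our assumptions with $\gamma=0$ for the target $P=Q=\mu$. The limiting error for that target is $(1-\alpha)\sqrt\Delta$, which is of larger order than $\Delta^{2\beta/(2\beta+1)}$.

\section{Technical results}\label{app:tech}

We first couple the stream with iid samples and prove a deviation bound for each layer. We then show, level by level, that $r$ is accepted and that every surviving candidate is close to it. The lower bound comes last.

\subsection{Elements of the convergence analysis}\label{app:elements}

Fix a level $k$ and put $\ell=\log(22(J+1)2^k/\delta)$. In this subsection, $C$ denotes constants that depend only on $\beta$ and $s$. They do not depend on $c_0$, which is chosen large at the end. We have $k\le2J/s$ and $4^i(J-i+1)\ge J+1$, so
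\begin{equation}\label{eq:basic}
\ell\le CL(J+1),\qquad u_i\ge c_0L(J+1)\lambda^{-2\beta}.
\end{equation}
We also use $\sum_iw_i\le4$, $\cN(\lambda)\le4^J$, $\lambda^{\beta-1/2}\le1$, and $\sup|g|\le\lambda^{-1/2}\norm g_{(\lambda)}$.

\inl{Coupling}
Enlarge the probability space with independent auxiliary variables. At each time $j$, conditionally on the past, couple $x_j$ maximally with a point $\tilde x_j$ of law $P$. Do the same for $x'_j$ and $Q$. Then $(\tilde x_j)_{j\le t}$ is iid with law $P$, and $(\tilde x'_j)_{j\le t}$ is iid with law $Q$. We never use their joint law. Write $\tilde P_u,\tilde Q_u$ for their empirical measures on the window of length $u$.

In this window, each mismatch $x_j\ne\tilde x_j$ has conditional probability at most $\eps(u)$. The number $B$ of mismatches therefore satisfies $\E e^B\le e^{2u\eps(u)}$. Let $\xi_u$ be the larger of the fractions of mismatches in the two sequences. By Markov's inequality, with probability at least $1-2e^{-\ell}$,
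\begin{equation}\label{eq:mismatch}
\xi_u\le2\eps(u)+\ell/u.
\end{equation}

\inl{The layers}
The first lemma shows that the layers together detect every value a test direction can take.

\begin{lemma}\label{lem:layers}
There is an absolute constant $c_1\in(0,1]$ such that $\sum_iy\psi_i(y)\ge c_1y^2$ for $|y|\le\lambda^{-1/2}$.
\end{lemma}
\begin{proof}
Each $\psi_i$ is odd, so let $y\ge0$ and $x=y/h_i$. If $p_\tau$ is the density of $\tau Z$, then
\[
\frac{\psi_i(y)}{h_i}=\int_0^\infty\omega(z)\,p_{\tau_i}(z-x)\big(1-e^{-2zx/\tau_i^2}\big)\,dz\ge0.
\]
If $2\le x\le4$, the interval $[x,x+1]$ contributes at least $\frac14$, so $\psi_i(y)\ge y/16$. This covers $2h_J\le y\le4h_0$. If $y\le2h_J$, take $i=J$, for which $\tau_J=\frac14$. The interval $[2,3]$ then gives $\psi_J(y)\ge p_{1/4}(3)\,y/3$.
\end{proof}

We now fix $c_2=16^{-\beta}c_1/288$. Put $\chi_i(y)=y\psi_i(y)/h_i$. Gaussian integration by parts gives
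\[
\chi_i(y)=h_i\,\E\,\omega_i(y/h_i+\tau_iZ),\qquad\omega_i(z)=z\omega(z)-\tau_i^2\omega'(z).
\]
After division by an absolute constant, both $\psi_i$ and $\chi_i$ thus have the form
\begin{equation}\label{eq:form}
\Phi(y)=h_i\,\E\,\phi(y/h_i+\tau_iZ),\qquad\Phi(0)=0,
\end{equation}
where $\phi$ is $C^1$, vanishes on $[-1,1]$, and satisfies $|\phi|\le1$ and $|\phi'|\le1$. In particular $|\Phi(y)|\le\min\{|y|,h_i\}$.

The next lemma is the main step. It says that layer $i$ has complexity $4^i(J-i+1)$, although the test directions have effective dimension up to $4^J$.

\begin{lemma}\label{lem:pac}
Let $\nu\in\{P,Q\}$, and let $a$ be a fixed function with $|a|\le1$ and $a^2\,d\nu\le d\mu$. Let $\Phi$ be as in \eqref{eq:form}, and suppose $u_i\le t$. For $c_0$ large, with probability at least $1-2e^{-\ell}$,
\[
\sup_{\norm g_{(\lambda)}\le1}\big|(\tilde\nu_{u_i}-\nu)\big(a\,\Phi(g)\big)\big|\le Cc_0^{-1/2}w_i\lambda^\beta.
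\]
\end{lemma}
\begin{proof}
Write $h=h_i$, $\tau=\tau_i$, $u=u_i$ and $\sigma=h\tau$. Let $(e_n)$ be an orthonormal basis of $(\Hi,\norm\cdot_{(\lambda)})$. Then $\sum_ne_n(x)^2=\langle K_x,\Sigma_\lambda^{-1}K_x\rangle_\Hi$. The supremum in the statement is the increasing limit of the suprema over the spans of $e_1,\dots,e_M$. So it suffices to treat $g_\theta=\sum_{n\le M}\theta_ne_n$ with $|\theta|_2\le1$, with bounds free of $M$. Put $v(x)=\lambda\sum_{n\le M}e_n(x)^2$. Then $v\le1$ and $\mu(v)\le\lambda4^J$.

\emph{Step 1: a Gaussian representation.} Let $\pi_\theta$ be the normal law $N(\theta,\lambda\sigma^2I_M)$. With $Z'$ standard normal, define
\[
F_\vartheta(x)=h\,\E_{Z'}\,\phi\Big(\frac{g_\vartheta(x)+\sigma\sqrt{1-v(x)}\,Z'}h\Big).
\]
Under $\vartheta\sim\pi_\theta$, the variable $g_\vartheta(x)$ has the law of $g_\theta(x)+\sigma\sqrt{v(x)}Z$. Hence
\begin{equation}\label{eq:repr}
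\int F_\vartheta(x)\,d\pi_\theta(\vartheta)=\Phi(g_\theta(x)).
\end{equation}

\emph{Step 2: the second moment.} Apply the Gaussian Poincar\'e inequality in $Z$ and Jensen's inequality in $Z'$. Since $\phi'$ vanishes on $[-1,1]$,
\[
\operatorname{Var}_{\pi_\theta}F_\vartheta(x)\le\sigma^2v(x)\,\Prob\big(|g_\theta(x)+\sigma Z|>h\big)
\le\sigma^2v(x)\Big(\frac{4g_\theta(x)^2}{h^2}+2e^{-1/(8\tau^2)}\Big).
\]
We have $\sigma\le h$, $\lambda h^2=4^{-i}$ and $|\Phi(y)|\le|y|$. Therefore
\begin{equation}\label{eq:second}
\int\mu(F_\vartheta^2)\,d\pi_\theta(\vartheta)\le5\norm{g_\theta}_2^2+2\cdot4^{J-i}e^{-2(J-i+1)}\le7.
\end{equation}

\emph{Step 3: change of measure.} Let $|z|\le1/h$, so that $|zaF_\vartheta|\le1$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ and the hypothesis on $a$ give
\[
\E\int\exp\Big(uz(\tilde\nu_u-\nu)(aF_\vartheta)-uz^2\mu(F_\vartheta^2)\Big)\,d\pi_0(\vartheta)\le1.
\]
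So the integral is at most $e^\ell$ with probability at least $1-e^{-\ell}$. For $|\theta|_2\le1$ we have $\mathrm{KL}(\pi_\theta\Vert\pi_0)\le1/(2\lambda\sigma^2)=8\cdot4^i(J-i+1)$. Put $d_i=8\cdot4^i(J-i+1)+\ell$. On the event above, the Donsker--Varadhan inequality, \eqref{eq:repr} and \eqref{eq:second} yield, for all such $\theta$ at once,
\[
z(\tilde\nu_u-\nu)\big(a\,\Phi(g_\theta)\big)\le7z^2+d_i/u.
\]
By \eqref{eq:windows} and \eqref{eq:basic}, $\sqrt{d_i/u}\le Cc_0^{-1/2}w_i\lambda^\beta$. This is at most $\sqrt\lambda\le1/h$ for $c_0$ large. Taking $z=\pm\sqrt{d_i/u}$ bounds the supremum by $8\sqrt{d_i/u}$.
\end{proof}

\begin{lemma}\label{lem:tests}
Let level $k$ be admissible and $c_0$ large. With probability at least $1-12(J+1)e^{-\ell}$, every $g$ with $\norm g_{(\lambda)}\le1$ satisfies
\begin{equation}\label{eq:tests}
|S_k(r,g)|\le c_2R\lambda^\beta,\qquad
\sum_i\hat\mu_{u_i}\big(g\,\psi_i(g)\big)\ge c_1\norm g_2^2-c_2.
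\end{equation}
\end{lemma}
\begin{proof}
For each $i$, impose \eqref{eq:mismatch} at $u_i$ and apply Lemma~\ref{lem:pac} to the five triples $(\nu,a,\Phi_i)$
\[
\big(P,\tfrac{(1-\alpha)r}R,\psi_i\big),\quad\big(Q,\tfrac{\alpha r}R,\psi_i\big),\quad\big(Q,\tfrac1R,\psi_i\big),\quad(P,1-\alpha,\chi_i),\quad(Q,\alpha,\chi_i).
\]
They meet its hypotheses because $|r|\le R$, $R\ge1$ and $dQ=r\,d\mu$. Replacing $\tilde\nu_{u_i}$ by $\hat\nu_{u_i}$ changes the integral of $a\Phi_i(g)$ by at most $Ch_i\xi_{u_i}$. By \eqref{eq:adm} and \eqref{eq:basic},
\[
\sum_ih_i\xi_{u_i}\le\lambda^{-1/2}\sum_i2^{-i}\Big(2\eps(u_i)+\frac\ell{u_i}\Big)\le\frac{2\lambda^\beta+C\lambda^{2\beta-1/2}}{c_0}\le\frac{C\lambda^\beta}{c_0}.
\]
For each of the five triples we conclude that
\begin{equation}\label{eq:five}
\sum_i\big|(\hat\nu_{u_i}-\nu)(a\Phi_i(g))\big|\le Cc_0^{-1/2}\lambda^\beta.
\end{equation}
Since $\mu(r\psi_i(g))=Q(\psi_i(g))$, the first three triples give $|S_k(r,g)|\le Cc_0^{-1/2}R\lambda^\beta$. Since $g\psi_i(g)=h_i\chi_i(g)$ and $h_i\lambda^\beta\le1$, the last two give $\sum_i|(\hat\mu_{u_i}-\mu)(g\psi_i(g))|\le Cc_0^{-1/2}$. Apply Lemma~\ref{lem:layers}, and take $c_0$ so large that $Cc_0^{-1/2}\le c_2$.
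\end{proof}

\inl{The empirical covariance}
Smoothness is defined through the unknown operator $\Sigma$. The next lemma shows that a short window estimates it well enough.

\begin{lemma}\label{lem:cov}
Let $c_0L(J+1)\lambda^{-2\beta}\le u\le t$ and $\eps(u)\le\lambda^{\beta+1/2}/c_0$. Put $A=\hat\Sigma_u+\lambda I$ and $b=\beta-\frac12$. For $c_0$ large, with probability at least $1-10e^{-\ell}$,
\begin{gather}
\norm{\Sigma_\lambda^{-1/2}(\hat\Sigma_u-\Sigma)\Sigma_\lambda^{-1/2}}\le c_2,\quad\text{and hence}\quad\tfrac12\Sigma_\lambda\preceq A\preceq2\Sigma_\lambda,\label{eq:cov1}\\
\tfrac12\norm{\Sigma_\lambda^{-b}f}_\Hi\le\norm{A^{-b}f}_\Hi\le2\norm{\Sigma_\lambda^{-b}f}_\Hi\quad\text{for all }f\in\Hi.\label{eq:cov2}
\end{gather}
\end{lemma}
\begin{proof}
On the event \eqref{eq:mismatch}, $\xi_u\le C\lambda^{\beta+1/2}/c_0$. The mismatches therefore contribute at most $\xi_u/\lambda\le c_2/2$ to the norm in \eqref{eq:cov1}.

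For the iid samples, let $(\nu,a)$ be $(P,1-\alpha)$ or $(Q,\alpha)$. Put $X=a\Sigma_\lambda^{-1/2}(K_x\otimes K_x)\Sigma_\lambda^{-1/2}$ with $x\sim\nu$. Then $0\preceq X\preceq\lambda^{-1}I$ and $\E X^2\preceq\lambda^{-1}\Sigma\Sigma_\lambda^{-1}$. Apply Lemma~\ref{lem:aux}(i) to $\pm(X-\E X)$, with $y=c_2u/4$ and $W=u\lambda^{-1}(\Sigma\Sigma_\lambda^{-1}+e\otimes e)$ for a unit vector $e$. Here $u/\lambda\le\norm W\le2u/\lambda$ and $\tr W/\norm W\le2/\lambda$. The bound is dimension-free, so it passes from finite-dimensional compressions to $\Hi$. Each of the four one-sided deviations exceeds $c_2/4$ with probability at most $8\lambda^{-1}\exp(-c_2^2u\lambda/70)$. This is at most $e^{-\ell}$ for $c_0$ large, because $u\lambda\ge c_0L(J+1)$. This proves \eqref{eq:cov1}.

If $\beta\le1$, then $0\le2b\le1$, and \eqref{eq:cov2} follows from \eqref{eq:cov1} by the L\"owner--Heinz inequality.

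Let $\beta>1$. Apply Lemma~\ref{lem:aux}(ii) to both iid samples in the Hilbert--Schmidt norm. Outside an event of probability $4e^{-\ell}$,
\[
\norm{A-\Sigma_\lambda}_{\rm HS}\le2\sqrt{2\ell/u}+2\xi_u\le Cc_0^{-1/2}\lambda^\beta.
\]
Both spectra lie in $[\lambda,2]$, where $x\mapsto x^b$ has Lipschitz constant $b\max\{\lambda^{b-1},2^{b-1}\}$. Expanding in the two eigenbases shows that the same constant bounds $\norm{A^b-\Sigma_\lambda^b}_{\rm HS}/\norm{A-\Sigma_\lambda}_{\rm HS}$. Since $\beta\ge\max\{1,b\}$, we get $\norm{A^b-\Sigma_\lambda^b}\le\lambda^b$ for $c_0$ large. Thus $A^{-b}\Sigma_\lambda^b$ and $\Sigma_\lambda^{-b}A^b$ both have norm at most $2$.
\end{proof}

\subsection{Convergence in $L^2$ and in $\Hi$}

\begin{proof}[Proof of Theorems~\ref{thm:L2} and~\ref{thm:H}]
At every level $1\le k<k_*$, apply Lemma~\ref{lem:tests}, and apply Lemma~\ref{lem:cov} with $u=u_0$. The failure probability at level $k$ is at most $22(J+1)e^{-\ell}=2^{-k}\delta$. We work on the event where nothing fails, and prove by induction on $0\le k<k_*$ that
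\begin{equation}\label{eq:induction}
r\in\cC_0\cap\dots\cap\cC_k,\qquad
\norm{f-r}_{(\lambda)}\le6R(2\lambda)^\beta\ \text{ for all }f\in\cC_0\cap\dots\cap\cC_k,
\end{equation}
where $\lambda=2^{-k}$. For $k=0$ this holds because $\norm r_\Hi\le R$ and $\norm{f-r}_{(1)}\le2\sqrt2R$.

Let $k\ge1$. By \eqref{eq:cov1},
\[
\{g:\norm g_{(\lambda)}\le\tfrac12\}\subset\cB_k\subset\{g:\norm g_{(\lambda)}\le1\}.
\]
Since $\norm{\Sigma_\lambda^{-b}r}_\Hi\le R$, inequalities \eqref{eq:cov2} and \eqref{eq:tests} show that $r\in\cC_k$.

Now let $f\in\cC_0\cap\dots\cap\cC_k$. Put $E=12R(4\lambda)^\beta$ and $g=(f-r)/E$. The induction hypothesis gives $\norm g_{(\lambda)}\le\norm g_{(2\lambda)}\le\frac12$, so $g\in\cB_k$. By \eqref{eq:stat} and \eqref{eq:tests},
\[
c_2R\lambda^\beta\ge S_k(f,g)=S_k(r,g)+E\sum_i\hat\mu_{u_i}\big(g\psi_i(g)\big)\ge-c_2R\lambda^\beta+E\big(c_1\norm g_2^2-c_2\big).
\]
Hence $c_1\norm g_2^2\le2c_2$. By the choice of $c_2$, this means $\norm{f-r}_2\le R\lambda^\beta$.

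Next, \eqref{eq:cov2} and $f\in\cC_k$ give $\norm{\Sigma_\lambda^{-b}(f-r)}_\Hi\le5R$. For every $x\ge0$ we have $x+\lambda\le2x+(2\lambda)^{2\beta}(x+\lambda)^{-2b}$, as one sees by treating $x\ge\lambda$ and $x<\lambda$ separately. Applying this on the spectrum of $\Sigma$ gives
\[
\norm{f-r}_{(\lambda)}^2\le2R^2\lambda^{2\beta}+25R^2(2\lambda)^{2\beta}\le36R^2(2\lambda)^{2\beta}.
\]
This proves \eqref{eq:induction}. In particular, the algorithm does not stop before level $k_*$. Its output therefore satisfies
\[
\norm{f_t-r}_{(\lambda_*)}\le\norm{f_t-r}_{(2\lambda_*)}\le6R(4\lambda_*)^\beta,
\]
which contains both norm bounds.

It remains to prove \eqref{eq:rate}. From here on, constants may also depend on $D$, $\gamma$ and the now fixed $c_0$. Since $w_i^{-2}\le(J-i+1)^4$ and $4^J\le4D\lambda^{-s}$, at every level we have
\begin{equation}\label{eq:sums}
\max_iu_i\le CL\lambda^{-2\beta-s},\qquad
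\sum_i2^{-i}u_i^\gamma\le CL^\gamma\lambda^{-2\beta\gamma}\sum_i2^{i(2\gamma-1)}(J-i+1)^\gamma w_i^{-2\gamma}.
\end{equation}
The last sum is bounded as follows.
\begin{itemize}
\item For $\gamma>\frac12$, use $w_i^{-2}\le(J-i+1)^4$ to get $C2^{J(2\gamma-1)}\le C\lambda^{-s(\gamma-1/2)}$.
\item For $\gamma<\frac12$, use $w_i^{-2}\le(i+1)^4$ to get $C(J+1)^\gamma$.
\item For $\gamma=\frac12$, it is at most $(J+1)^{7/2}$.
\end{itemize}
One of the conditions \eqref{eq:adm} fails at $\lambda_*$. If the first fails, then $\lambda_*^{2\beta+s}\le CL/t$. If the second fails and $\lambda_*\ge\Delta$, then $J+1\le C\log(e/\Delta)$, so $\lambda_*^\kappa\le CL^\gamma\Delta\Lambda$. If $\lambda_*<\Delta$, the same bound holds because $\kappa\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
We use the convention on constants of Appendix~\ref{app:elements}. At an admissible level, Lemma~\ref{lem:cov} applies with $u=u_J$. By \eqref{eq:cov1}, $\hat\mu_u(g^2)\ge\norm g_2^2-c_2$ whenever $\norm g_{(\lambda)}\le1$. This replaces the second inequality of \eqref{eq:tests}.

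For the first inequality, take $(\nu,a)$ from the first three triples in the proof of Lemma~\ref{lem:tests}. The functions $ag$ with $\norm g_{(\lambda)}\le1$ are bounded by $\lambda^{-1/2}$ and satisfy $\nu(a^2g^2)\le1$. The supremum of $|(\tilde\nu_u-\nu)(ag)|$ is the $\Hi$-norm of the centred empirical mean of $a(x)\Sigma_\lambda^{-1/2}K_x$. Its expectation is thus at most $\sqrt{\cN(\lambda)/u}$. By Lemma~\ref{lem:aux}(iii) and \eqref{eq:mismatch}, outside a further event of probability $3e^{-\ell}$,
\[
|S_k(r,g)|\le CR\Big(\sqrt{\frac{4^J+\ell}u}+\frac{\ell/u+\xi_u}{\sqrt\lambda}\Big)\le Cc_0^{-1/2}R\lambda^\beta\le c_2R\lambda^\beta.
\]
The induction \eqref{eq:induction} is unchanged. The rate follows because $u_J$ is at most a constant times $L\lambda^{-2\beta-s}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
At time $t$, let $\eps_t(u)$ be the sum of those terms of $V$ whose index lies in $(t-u+1,t]$. This is a valid profile, and $\sum_t\eps_t(u)\le uV$. Use Markov's inequality and \eqref{eq:sums} with $\gamma=1$. A level $\lambda$ then fails \eqref{eq:adm} at no more than $CL(\lambda^{-2\beta-s}+V\lambda^{-\kappa})$ times $t\le T$, where $\kappa=3\beta+(1+s)/2$. Thus
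\[
\frac1T\sum_t\lambda_*(t)^{2\beta}\le\sum_{\lambda=2^{-k}}\lambda^{2\beta}\Big[\min\Big\{1,\frac{CL}{T\lambda^{2\beta+s}}\Big\}+\min\Big\{1,\frac{CLV}{T\lambda^\kappa}\Big\}\Big].
\]
For $0<p<q$, summing two geometric series gives $\sum_{\lambda=2^{-k}}\lambda^p\min\{1,x\lambda^{-q}\}\le C_{p,q}\,x^{p/q}$. Apply this twice, and use Theorem~\ref{thm:L2} with a union bound over $t$.
\end{proof}

\subsection{The minimax lower bound}

\begin{lemma}\label{lem:fano}
In the model of Appendix~\ref{app:olre}, suppose $\log N\ge20$ and $1\le m\le N/4$. Put $U=\lceil\frac1{40}m\log(N/m)\lambda^{-2\beta}\rceil$. If $U\ge t$ or $\eps(U)\ge\sqrt m\,\lambda^{\beta+1/2}$, then the conclusions of Theorem~\ref{thm:lower} hold with $\underline\lambda=\lambda$.
\end{lemma}
\begin{proof}
Put $x=m\log(N/m)$, so that $x\ge\log N\ge20$. Consider the streams $G$ indexed by the family of Lemma~\ref{lem:aux}(iv). Their target ratios are more than $(1-\alpha)\lambda^\beta/\sqrt2$ apart in $L^2$, and more than $(1-\alpha)\lambda^{\beta-1/2}$ apart in $\Hi$. An estimate whose error is below the claimed bound therefore identifies $G$.

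Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives
\[
\mathrm{KL}(P^\theta\otimes Q^\theta\Vert\mu\otimes\mu)\le\big(\alpha^2+(1-\alpha)^2\big)\lambda|\theta|_2^2\le\lambda^{2\beta}
\]
for every parameter $\theta$ that occurs. By \eqref{eq:short}, each stream has divergence at most $U\lambda^{2\beta}\le x/40+1$ from the stream with parameter $0$. By Fano's inequality, the average probability of identifying $G$ is at most $(x/40+1+\log2)/(0.233x)\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We check the hypotheses of Lemma~\ref{lem:fano} at $\lambda=\underline\lambda$. In both parts, a small $c$ ensures $\log N\ge20$.

(a) Let $J$ and the $u_i$ belong to level $k_*$, so that $J+1\le C\log(1/\lambda_*)$. Since \eqref{eq:adm} fails, some $i$ satisfies
\[
u_i>t\qquad\text{or}\qquad\eps(u_i)>\frac{2^i\lambda_*^{\beta+1/2}}{c_0(J+1)}.
\]
Take $m=4^i$. For small $c$ we have $m\le4D\lambda_*^{-s}\le N/4$, and
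\[
U\ge\frac{4^i\lambda^{-2\beta}}{40}\ge2c_0L\,4^i(J+1)^5\lambda_*^{-2\beta}\ge u_i,\qquad
\sqrt m\,\lambda^{\beta+1/2}\le\frac{2^i\lambda_*^{\beta+1/2}}{c_0(J+1)}.
\]
Since $\eps$ is non-decreasing, the lemma applies.

(b) Below, $c'>0$ does not depend on $c$. The choice $m=\lfloor N/4\rfloor$ gives $U\ge c'\lambda^{-2\beta-s}$. If the first term attains the maximum, then $U\ge t$ for small $c$.

Suppose that the second term attains it, so that $\Delta\Lambda=c^{-\kappa/\beta}\lambda^\kappa$. For $\gamma>\frac12$, the same $m$ gives, for small $c$,
\[
\eps(U)\ge c'\Delta\lambda^{-\gamma(2\beta+s)}=c'c^{-\kappa/\beta}\lambda^{\beta+1/2-s/2}\ge\sqrt m\,\lambda^{\beta+1/2}.
\]
For $\gamma<\frac12$, take $m=1$. Here $\Delta\Lambda\le\sqrt\Delta$, which implies $\log N\ge c'\log(e/\Delta)$. So, for small $c$,
\[
\eps(U)\ge c'\Delta\Lambda\lambda^{-2\beta\gamma}=c'c^{-\kappa/\beta}\lambda^{\beta+1/2}\ge\lambda^{\beta+1/2}.\qedhere
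\]
\end{proof}

\section{Auxiliary results}

The proofs use the following published results.

\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[(i)] \textup{\cite[Theorem 7.7.1]{Tropp}} Let $Y_j$ be finitely many independent centred symmetric matrices with $\lambda_{\max}(Y_j)\le B$ and $\sum_j\E Y_j^2\preceq W$. For $y\ge\norm W^{1/2}+B/3$,
\[
\Prob\Big(\lambda_{\max}\Big(\sum_jY_j\Big)\ge y\Big)\le\frac{4\tr W}{\norm W}\exp\Big(-\frac{y^2/2}{\norm W+By/3}\Big).
\]
\item[(ii)] \textup{\cite[Theorem 3.5]{Pinelis}} Take $u$ independent centred vectors of norm at most $B$ in a separable Hilbert space. With probability at least $1-2e^{-\ell}$, their mean has norm at most $B\sqrt{2\ell/u}$.
\item[(iii)] \textup{\cite{Bousquet}} Let $\mathcal F$ be a class of functions, separable in the uniform norm, with $|F|\le B$ and $\nu(F^2)\le1$ for all $F\in\mathcal F$. Let $Y=\sup_{\mathcal F}|(\tilde\nu_u-\nu)(F)|$ for an iid sample of size $u$ from $\nu$. With probability at least $1-e^{-\ell}$, we have $Y\le2\E Y+\sqrt{2\ell/u}+3B\ell/u$.
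\item[(iv)] \textup{\cite[Lemma 4.10]{Massart}} For $1\le m\le N/4$, there is a family of $m$-element subsets of $\{1,\dots,N\}$ whose log-cardinality is at least $0.233\,m\log(N/m)$ and whose pairwise symmetric differences have more than $m/2$ elements.
\end{enumerate}
\end{lemma}

\end{document}
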